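# Comparable Splittings of Learnable Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Stephan showed that an EX-learnable class which can be split at all has a splitting into inequivalent halves. They also gave an example in which the halves of every splitting are comparable. We study what can happen between these two results. Call a subclass a part if a classifier separates it from the rest of the class. If a vacillatorily learnable class has only comparable splittings, then its parts have additive sizes in an ordered abelian group, reductions between parts never decrease the size, and a half that is larger than its complement is strictly harder. This fails when one anomaly is allowed. Conversely, for every positive element $u$ of a countable ordered abelian group, we construct a class of singletons whose parts are pairwise comparable under very strong reducibility and, up to finite differences, have degrees ordered as $[0,u]$. We also classify, up to finite differences, the orders arising from EX-learnable classes which have pairwise comparable parts and consist of finitely many unsplittable infinite parts. These orders are lexicographic. All of them occur for weak and strong reducibility, while for very strong reducibility at most one unsplittable part lies below the top rank.

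**Keywords:** inductive inference, intrinsic complexity, splittings, ordered abelian groups.

## 1 Introduction

In Gold's model of inductive inference [9], a learner receives the elements of a recursively enumerable language one at a time and has to settle on a grammar for it. Intrinsic complexity [7, 10] compares two learning tasks by asking whether data for the first can be converted into data for the second, and the resulting conjectures converted back. Jain and Stephan [11] applied these reducibilities to the two halves into which a classifier splits a class. They proved that an EX-complete class can be split into two halves as hard as the whole, and that every infinite, uniformly r.e., EX-learnable class can be split into incomparable halves.

Li and Stephan [13] considered properties shared by all splittings of one class. They constructed BC-learnable classes in which every half is equivalent to the whole. For EX-learning they obtained a limitation and an example. An EX-learnable class that has a splitting has one with inequivalent halves [13, Theorem 13]. However, some EX-learnable class has splittings, all of them with comparable halves [13, Theorem 14]. That class consists of two copies of a $K$-cohesive set, so up to finite differences it has just one splitting. This suggests the following question.

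**Question 1.** *Which patterns of relative difficulty can occur in an EX-learnable class all of whose splittings have comparable halves?*

We use the following notation and terminology.

- $W_0,W_1,\ldots$ is an acceptable numbering of the r.e. sets, which are called languages. A class is a set of languages.
- $K$ is the halting problem. An infinite set is $K$-cohesive if each $K$-r.e. set contains either finitely many or almost all of its elements. Every infinite set has a $K$-cohesive subset.
- A text for $L$ is an infinite sequence of numbers and pause symbols whose content, the set of numbers in it, is $L$. We write $T_e$ for a recursive text for $W_e$ obtained uniformly from $e$. Finite sequences are identified with their code numbers.
- Learners and classifiers are recursive functions on finite sequences. Classifiers take the values $0$ and $1$.
- A learner EX-learns a class if, on each text for a member $L$, it converges to an index of $L$. It learns the class *vacillatorily* [3] if, on each such text, it outputs only finitely many different indices and almost all of its outputs are indices of $L$. EX-learnable classes are vacillatorily learnable.
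- Operators on texts are general recursive. By inserting pauses one obtains an effective list $\Gamma_0,\Gamma_1,\ldots$ of them which represents every operator, as far as the contents of its outputs are concerned.
- An ordered group is a totally ordered abelian group. A map on a Boolean algebra is additive if it turns disjoint unions into sums.

**Definition 2** ([10, 13])**.** Let $\Gamma$ map each text $T$ for a member of $\mathcal A$ to a text for a member of $\mathcal B$.

- $\Gamma$ witnesses $\mathcal A\leqslant_{weak}\mathcal B$ if there is an operator which, for each such $T$, turns every sequence converging to an index of $content(\Gamma(T))$ into a sequence converging to an index of $content(T)$.
- $\Gamma$ witnesses $\mathcal A\leqslant_{strong}\mathcal B$ if, in addition, $content(\Gamma(T))$ depends only on $content(T)$ for these texts.
- $\Gamma$ witnesses $\mathcal A\leqslant_{vs}\mathcal B$ (very strong reducibility) if, in addition, one recursive function turns every index of $content(\Gamma(T))$ into an index of $content(T)$.

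The letter $r$ stands for any of these three reducibilities. In each case $\Gamma$ is *one-one*: it maps texts for different members of $\mathcal A$ to texts for different languages.

**Definition 3.** A subclass $\mathcal A$ of $\mathcal L$ is a *part* of $\mathcal L$ if some classifier converges to $1$ on all texts for members of $\mathcal A$ and to $0$ on all texts for members of $\mathcal L-\mathcal A$. A *splitting* is a partition of $\mathcal L$ into two infinite parts, called its *halves*. An *atom* is an infinite part that has no splitting.

The parts of $\mathcal L$ form a countable Boolean algebra, and a part of a part of $\mathcal L$ is a part of $\mathcal L$.

**Definition 4.** A class $\mathcal L$ *has only comparable splittings* for $\leqslant_r$ if the halves of each splitting are comparable under $\leqslant_r$. It is *linear* for $\leqslant_r$ if any two of its parts are comparable. For parts $\mathcal A,\mathcal B$, we write $\mathcal A\leqslant_r^*\mathcal B$ if $\mathcal A-\mathcal F\leqslant_r\mathcal B\cup\mathcal F$ for some finite $\mathcal F\subseteq\mathcal L$. This relation ignores finite differences.

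There are three main results. First, in a vacillatorily learnable class with only comparable splittings, difficulty is governed by an additive size (Theorem 8). Second, the sizes can come from any countable ordered group (Theorem 12). Together these results describe exactly which countable patterns embed into vacillatorily learnable linear classes (Theorem 13). Third, we determine the possible orders $\leqslant_r^*$ for linear EX-learnable classes made of finitely many atoms (Theorems 15–17).

The closest earlier results are those of [11, 13]. Theorem 7 extends the splitting theorem of [11] beyond r.e. classes, and Theorem 8 implies [13, Theorem 13]. The pattern of [13, Theorem 14] is the case $G=\mathbb Z$, $u=2$ of Theorem 12.

Several ideas come from elsewhere. Iterating reductions to generate members of a class is used in [13]. Our counting argument is modelled on the transfer of additive laws from the natural numbers to isols [4, 5]. Isols with comparable summands and indecomposable isols have also been studied [1, 14]. In that theory, separations and injections are both partial recursive, whereas here classifiers have the power of $K$ and the maps between singletons must be computed without it. The construction in Section 3 uses cutting and stacking, together with a subtraction argument of the kind behind Elliott's theorem that countable ordered groups are dimension groups [6]. We prove what we need of these techniques.

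## 2 Sizes of Parts

Theorem 7 gives a sufficient condition for a splitting into incomparable halves. Theorem 8 turns the failure of this condition into a size function. Theorem 10 shows that the size function can cease to exist when the learner may make one error.

We begin with the stabilizing sequences of Blum and Blum [2] and Fulk [8]. Let $N$ be a recursive function on finite sequences. A sequence $\sigma$ *stabilizes* $N$ on $W$ if $content(\sigma)\subseteq W$ and $N(\sigma\tau)=N(\sigma)$ whenever $content(\tau)\subseteq W$. Let $\lambda_N(W)$ be the least such $\sigma$, if there is one.

**Lemma 5.** *If $N$ converges on every text for $W$, then $\lambda_N(W)$ exists. The relation $\lambda_N(W_e)=\sigma$ is $K$-recursive. One recursive procedure converges to $\lambda_N(W)$ on every text for $W$, whenever this value exists.*

**Proof.** If no sequence stabilizes $N$ on $W$, alternate between forcing a change of $N$ and listing another element of $W$. This gives a text on which $N$ diverges.

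The statement that $\sigma$ stabilizes $N$ on $W_e$ is the conjunction of a $\Sigma^0_1$ and a $\Pi^0_1$ condition. This gives the second assertion.

For the third, output at time $s$ the least $\sigma\le s$ whose content has appeared and which is not refuted by any $\tau\le s$ whose content has appeared. Output $0$ if there is none. □

Suppose that $M$ learns $\mathcal L$ vacillatorily. Let $D(\sigma)$ be the finite set of conjectures of $M$ on the initial segments of $\sigma$. We call $\lambda(W)=\lambda_D(W)$ the *label* of $W$. By Lemma 5, every member of $\mathcal L$ has a label. We use three properties of labels.

- At most $|D(\ell)|$ members of $\mathcal L$ have label $\ell$. Indeed, $\ell$ extends to a text for each such member, so $D(\ell)$ contains an index of it.
- If $c$ is $K$-recursive and $\{0,1\}$-valued, then $\{L\in\mathcal L:c(\lambda(L))=1\}$ is a part. A classifier approximates both the label and $c$.
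- Every finite subclass is a part. A member is singled out by its label and finitely many membership questions.

**Definition 6.** A class $\mathcal L$ is *thin* if every $K$-r.e. set of indices of members of $\mathcal L$ names only finitely many languages.

**Theorem 7.** *Every vacillatorily learnable class $\mathcal L$ that is not thin has a splitting into halves which are incomparable under $\leqslant_{weak}$.*

**Proof.** With oracle $K$ we can find the label of a member from any of its indices. Each label belongs to finitely many members. Hence there is a $K$-recursive sequence $e_0,e_1,\ldots$ of indices of members whose labels satisfy $\ell_0<\ell_1<\cdots$. Put
$$O_{d,n}=content(\Gamma_d(T_{e_n})).$$
By Lemma 5, the relation $\lambda(O_{d,n})=\ell$ is $K$-recursive, although $O_{d,n}$ need not have a label.

We construct a $K$-recursive colouring $c:\mathbb N\to\{0,1\}$ and put $\mathcal L_a=\{L\in\mathcal L:c(\lambda(L))=a\}$. Arrange the following requirements, for $d\in\mathbb N$ and $a\in\{0,1\}$, in an effective list.

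- $P_{d,a}$: $\mathcal L_a$ has at least $d$ members.
- $R_{d,a}$: $\Gamma_d$ is not a one-one translation of $\mathcal L_a$ into $\mathcal L_{1-a}$.

Stage $s$ defines $c(s)$. At this stage, call $n$ an *$a$-number* if $\ell_n<s$ and $c(\ell_n)=a$. The requirement $P_{d,a}$ needs attention if there are fewer than $d$ such numbers. The requirement $R_{d,a}$ is *settled* if one of the following holds:

1. For some $a$-number $n$, the set $O_{d,n}$ has a label below $s$ of colour $a$.
2. For some $\ell<s$, more than $|D(\ell)|$ of the $a$-numbers $n$ satisfy $\lambda(O_{d,n})=\ell$.

Either condition persists at later stages and implies that $R_{d,a}$ is satisfied.

The *witness* of $R_{d,a}$ is the least $a$-number $n$ such that $O_{d,n}$ has no label below $s$, if there is one. The requirement needs attention if it is not settled and either it has no witness or its witness $n$ satisfies $\lambda(O_{d,n})=s$.

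If one of the first $s$ requirements needs attention, let $c(s)$ be the second subscript of the first such requirement. Otherwise let $c(s)=0$. All these tests are $K$-recursive.

We show by induction that each requirement is satisfied and needs attention only finitely often. Choose $s_0$ beyond its position in the list, so large that no earlier requirement needs attention from $s_0$ on. From then on $c(s)=a$ whenever the requirement needs attention. The claim for $P_{d,a}$ follows at once.

Suppose that $R_{d,a}$ has a witness $n$ at some stage $s\ge s_0$. New $a$-numbers are larger than $n$, so $n$ remains the witness until a label of $O_{d,n}$ is reached. If $O_{d,n}$ has no label, then it is outside $\mathcal L$. In that case the requirement is satisfied and never needs attention again. If $O_{d,n}$ has label $\ell$, then the requirement is settled after stage $\ell$ at the latest.

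It remains to exclude that $R_{d,a}$ is never settled and has no witness from $s_0$ on. In that case $c(s)=a$ for all $s\ge s_0$, so infinitely many $n$ become $a$-numbers. For each of them $O_{d,n}$ has a label of colour $1-a$, hence a label below $s_0$. Then condition 2 eventually holds, a contradiction.

Thus $\mathcal L_0,\mathcal L_1$ is the required splitting. □

**Theorem 8.** *Let $\mathcal L$ be an infinite vacillatorily learnable class with only comparable splittings for $\leqslant_r$. There is an ordered group containing $\mathbb Z$ as a convex subgroup, and a nonnegative additive map $\mu$ from the parts of $\mathcal L$ into this group, such that $\mu(\mathcal F)=|\mathcal F|$ for finite $\mathcal F$ and the following hold for all parts $\mathcal A,\mathcal B$.*

*(a) If $\mathcal A\leqslant_{weak}\mathcal B$, then $\mu(\mathcal A)\le\mu(\mathcal B)$. Moreover, for each partition of $\mathcal B$ into parts $\mathcal B_1,\ldots,\mathcal B_k$ there is then a partition of $\mathcal A$ into possibly empty parts $\mathcal A_1,\ldots,\mathcal A_k$ with $\mu(\mathcal A_i)\le\mu(\mathcal B_i)$ for all $i$.*

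*(b) Suppose that $\mathcal A,\mathcal B$ form a splitting, or that $\mathcal L$ is linear for $\leqslant_r$. Write $\mu^*$ for $\mu$ modulo $\mathbb Z$. Then*
$$\mu(\mathcal A)<\mu(\mathcal B)\ \Rightarrow\ \mathcal A<_r\mathcal B,
\qquad
\mathcal A\leqslant_r^*\mathcal B\iff\mu^*(\mathcal A)\le\mu^*(\mathcal B).$$

Note that $\mu^*$ is positive exactly on the infinite parts.

**Proof.** By Theorem 7, $\mathcal L$ is thin. A *transfer* on a part $\mathcal C$ is a $K$-partial recursive function which maps every index of a member of $\mathcal C$ to an index of a member of $\mathcal L$, and maps indices of different members of $\mathcal C$ to indices of different languages. There are countably many pairs consisting of a part and a transfer on it. List them, not necessarily effectively, as $(\mathcal C_j,\psi_j)$. Also fix a list $i_0,i_1,\ldots$ containing one index of each member of $\mathcal L$.

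Let $E_n$ be the least set which contains $i_0,\ldots,i_n$ and satisfies
$$e\in E_n,\quad j\le n,\quad W_e\in\mathcal C_j\quad\Longrightarrow\quad\psi_j(e)\in E_n.$$
All its elements are indices of members of $\mathcal L$. For such an index $e$, the oracle $K$ finds the limit on $T_e$ of a classifier for $\mathcal C_j$. Since only finitely many classifiers and transfers are involved, $E_n$ is $K$-r.e. Therefore $\mathcal F_n=\{W_e:e\in E_n\}$ is finite.

Suppose that $\psi_j$ sends the indices of members of $\mathcal C_j$ to indices of members of $\mathcal B$. Choosing one index in $E_n$ for each member of $\mathcal C_j\cap\mathcal F_n$ and applying $\psi_j$ gives
$$|\mathcal C_j\cap\mathcal F_n|\le|\mathcal B\cap\mathcal F_n|\qquad\text{for all }n\ge j.\tag{1}$$
Fix a nonprincipal ultrapower of $\mathbb Z$, and let $\mu(\mathcal A)$ be the element represented by the sequence $(|\mathcal A\cap\mathcal F_n|)_n$. This map is additive and nonnegative. It counts finite classes correctly, because each member of $\mathcal L$ lies in almost all $\mathcal F_n$.

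For (a), let $\Gamma$ witness $\mathcal A\leqslant_{weak}\mathcal B$. Running classifiers for the $\mathcal B_i$ on the output of $\Gamma$ gives a recursive function $N$ with the following property. On each text $T$ for a member of $\mathcal A$, it converges to the $i$ such that $content(\Gamma(T))\in\mathcal B_i$. By Lemma 5, the classes
$$\mathcal A_i=\{L\in\mathcal A:N(\lambda_N(L))=i\}$$
are parts and partition $\mathcal A$. Given an index $e$ of a member of $\mathcal A_i$, find $\sigma=\lambda_N(W_e)$ with oracle $K$ and output an index of $content(\Gamma(\sigma T_e))$. This language lies in $\mathcal B_i$, since $\sigma$ stabilizes $N$. As $\Gamma$ is one-one, we have defined a transfer on $\mathcal A_i$. Now (1) gives $\mu(\mathcal A_i)\le\mu(\mathcal B_i)$. The case $k=1$ is the first assertion of (a).

For (b), if $\mu(\mathcal A)<\mu(\mathcal B)$, then $\mathcal B\nleqslant_r\mathcal A$ by (a), and comparability gives $\mathcal A<_r\mathcal B$.

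If $\mathcal A-\mathcal F\leqslant_r\mathcal B\cup\mathcal F$ with $\mathcal F$ finite, then $\mu(\mathcal A)\le\mu(\mathcal B)+2|\mathcal F|$, so $\mu^*(\mathcal A)\le\mu^*(\mathcal B)$. Conversely, let $\mu(\mathcal A)\le\mu(\mathcal B)+k$ with $k\in\mathbb N$. If $\mathcal A$ is finite, take $\mathcal F=\mathcal A$. Otherwise take $\mathcal F\subseteq\mathcal A$ of size $k+1$ and apply the first implication to $\mathcal A-\mathcal F$ and $\mathcal B\cup\mathcal F$. These form a splitting whenever $\mathcal A,\mathcal B$ do. □

**Corollary 9.** *Let $\mathcal L$ be vacillatorily learnable. If $\mathcal L$ has a splitting, then it has one whose halves are not weakly equivalent. If some part of $\mathcal L$ is weakly reducible to a proper subclass of itself, then $\mathcal L$ has a splitting into weakly incomparable halves.*

**Proof.** If either conclusion fails, Theorem 8 applies. In the first case, moving one language across a splitting changes the difference of the sizes by $2$. So the two splittings cannot both have equivalent halves. In the second case we obtain $\mu(\mathcal A)\le\mu(\mathcal A)-1$ for some part $\mathcal A$, which is impossible. □

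Learning with one anomaly means converging to an index of a set which differs from the target in at most one element.

**Theorem 10.** *There is a class which is learnable with one anomaly, has a splitting, and in which all halves of all splittings are strongly equivalent. It has no size function as in Theorem 8.*

**Proof.** Let $N_0$ and $N_1$ be the sets of even and odd numbers. For $x\in N_a$ put $L_x=N_a-\{x\}$, and let
$$\mathcal L=\{N_0,N_1\}\cup\{L_x:x\in\mathbb N\}.$$
Conjecturing $N_a$ upon seeing a number of parity $a$ learns $\mathcal L$ with one anomaly. Parity also gives a splitting.

A classifier for a part has a stabilizing sequence on $N_a$. For almost all $x\in N_a$, this sequence extends to a text for $L_x$. Hence each half contains exactly one $N_a$, almost all $L_x$ with $x\in N_a$, and finitely many further $L_x$.

Let $\mathcal A\ni N_a$ and $\mathcal B\ni N_b$ be any two halves. Choose $k$ so large that $\pi(x)=2(x+k)+b$ satisfies $L_{\pi(x)}\in\mathcal B$ for all $x$. On data of parity $c$, let $\Gamma$ enumerate $N_b-\pi(N_c)$ together with $\pi(x)$ for every datum $x$. Then $\Gamma$ maps $N_a$ to $N_b$ and $L_x$ to $L_{\pi(x)}$.

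To translate an index $e$ back, test in the limit whether $\pi(x)\notin W_e$ for one of the finitely many $x\in N_{1-a}$ with $L_x\in\mathcal A$. If so, output a fixed index of $L_x$. Otherwise output an index of $\{x\in N_a:\pi(x)\in W_e\}$. Thus $\mathcal A\leqslant_{strong}\mathcal B$.

Each $\{L_x\}$ is a part. So for $L_x\in\mathcal A$ we may take $\mathcal B=\mathcal A-\{L_x\}$, which rules out a size function. □

## 3 Linear Classes from Ordered Groups

Theorem 12 realizes every countable ordered group by a class of singletons. Theorem 13 combines this construction with Theorem 8.

For $X\subseteq\mathbb N$, write $[X]=\{\{x\}:x\in X\}$. This class is EX-learnable with a single conjecture. For any classifier and any $a$, the set of $x$ such that the classifier converges to $a$ on $x,x,x,\ldots$ is $K$-r.e. Hence a part of $[X]$ and its complement have the forms $[X\cap V_1]$ and $[X\cap V_0]$, for disjoint $K$-r.e. sets $V_0,V_1$.

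A *coding* of $U$ into $V$ is a partial recursive function $\varphi$, defined on $U$ and with $\varphi(U)\subseteq V$, such that some $K$-partial recursive $\theta$ satisfies $\theta(\varphi(x))=x$ for all $x\in U$. The coding is *exact* if $\theta$ can be chosen partial recursive.

**Lemma 11.** *Let $X$ be infinite, and let $\preceq$ be a total preorder on the parts of $[X]$ which ignores finite differences. Assume the following for all parts $[U],[V]$.*

*(i) If $[U]\preceq[V]\preceq[U]$, then an exact coding maps a cofinite subset of $U$ onto a cofinite subset of $V$.*

*(ii) If $[U]\prec[V]$, then a coding maps a cofinite subset of $U$ into $V$, and the image of this subset misses infinitely many elements of $V$.*

*Then, for weak and strong reducibility, $[X]$ is linear and $\leqslant_r^*$ coincides with $\preceq$. If the codings in (ii) are exact, this also holds for very strong reducibility.*

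**Proof.** A coding of $U$ into $V$ gives $[U]\leqslant_{strong}[V]$. Texts are translated by $\varphi$. In the other direction, one finds in the limit the element $y$ of the conjectured set and the value $\theta(y)$, and outputs a fixed index of $\{\theta(y)\}$. If the coding is exact, passing from $e$ to an index of $\theta(W_e)$ gives $[U]\leqslant_{vs}[V]$.

A coding can be extended to finitely many further elements by sending them to distinct unused targets, and this preserves exactness. So in case (ii), $[U]\leqslant_r[V]$. In case (i) the inverse is also an exact coding, so a side with no more leftover elements than the other reduces to the other. This proves linearity. It also shows that $\preceq$ implies $\leqslant_r^*$.

Finally, suppose that $\mathcal A\prec\mathcal B$ but $\mathcal B-\mathcal F\leqslant_r\mathcal A\cup\mathcal F$ for some finite $\mathcal F$. By (ii), $\mathcal B$ is infinite, so we can pick $L\in\mathcal B-\mathcal F$. Since $\preceq$ ignores finite differences, $\mathcal A\cup\mathcal F\leqslant_r(\mathcal B-\mathcal F)-\{L\}$. These two reductions contradict Theorem 8(a). □

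**Theorem 12.** *Let $G$ be a countable ordered group and let $u\in G$ be positive. There are an infinite set $X$ and an additive map $\nu$ from the parts of $[X]$ to $[0,u]$ such that:*

*(a) $\nu([X])=u$, and $\nu(\mathcal A)=0$ exactly when $\mathcal A$ is finite.*

*(b) If $0\le g\le\nu(\mathcal A)$, then some part $\mathcal B\subseteq\mathcal A$ has $\nu(\mathcal B)=g$.*

*(c) For each of the three reducibilities, $[X]$ is linear, and $\mathcal A\leqslant_r^*\mathcal B$ holds exactly when $\nu(\mathcal A)\le\nu(\mathcal B)$.*

**Proof.** A *configuration* consists of

- a modulus $p\ge1$ and a set $R\subseteq\mathbb N$ of positive upper density;
- disjoint nonempty sets $Y_1,\ldots,Y_k\subseteq\{0,\ldots,p-1\}$, called *towers*;
- positive weights $w_1,\ldots,w_k\in G$ with $\sum_i|Y_i|w_i=u$.

No effectiveness is required of $R$. For $t\in R$, the set $pt+Y_i$ is a *copy* of $Y_i$. For $y\in Y_i$, the set $\{pt+y:t\in R\}$ is a *cell* of $Y_i$, and its weight is $w_i$. A set $V\subseteq\mathbb N$ is *measured* if each cell is contained in $V$ or disjoint from $V$. The weight of $V$ is then the total weight of the cells it contains.

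A new configuration *refines* an old one if every copy of a new tower is a union of copies of old towers, and every old cell is measured by the new configuration with its old weight. Refinement is transitive. Each new cell lies in an old cell, so measured sets remain measured and keep their weights. We use four ways of refining a configuration.

*Regrouping.* Suppose that $w_i=\sum_j a_{ij}v_j$ for all $i$, where the finitely many $v_j$ are positive, $a_{ij}\in\mathbb N$, and each $j$ has some $a_{ij}>0$. We find a refinement whose $j$-th tower has weight $v_j$ and consists of $a_{ij}$ translates of each $Y_i$.

Let $h=\sum_{i,j}a_{ij}$, and choose $q$ such that $h/q$ is less than the upper density of $R$. The set of $t$ for which $[qt,qt+q)$ contains at least $h$ elements of $R$ has positive upper density, since otherwise $R$ would have upper density at most $h/q$. These elements can occupy only finitely many patterns of positions. So there are distinct offsets $d_{i,j,l}<q$, one for each triple with $l<a_{ij}$, such that
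$$R'=\{t: qt+d_{i,j,l}\in R\text{ for all these triples}\}$$
has positive upper density. Take the modulus $pq$, the set $R'$, and the towers
$$Y'_j=\bigcup_i\ \bigcup_{l<a_{ij}}(p\,d_{i,j,l}+Y_i)$$
with weights $v_j$. The identity $pqt+pd+y=p(qt+d)+y$ shows that new copies are unions of old copies. It also shows that an old cell of $Y_i$ contains exactly $a_{ij}$ cells of $Y'_j$ and is disjoint from the others. Hence this is a refinement.

*Measuring a set $V$.* Partition $R$ into finitely many pieces according to the set $\{y<p:pt+y\in V\}$. Replace $R$ by a piece of positive upper density. Then $V$ is measured.

*Cutting out a weight.* Let $V$ be measured, and let $g$ lie strictly between $0$ and the weight of $V$. Take the cells in $V$ one by one, as long as their total weight $g_0$ stays at most $g$. If $g_0<g$, the next cell has a weight $w_i>g-g_0$. Regroup using
$$w_i=(g-g_0)+(w_i-g+g_0),$$
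leaving the other weights unchanged. Now some cells in $V$ have total weight $g$. If $Z$ is the union of their residue classes, then $Z$ is recursive and $V\cap Z$ is measured with weight $g$.

*Comparing two sets.* Let $V,V'$ be measured, with the weight of $V$ at most that of $V'$. Let $c_i$ be the number of cells of $Y_i$ in $V'$ minus the number in $V$. Thus $\sum_i c_iw_i\ge0$. We refine until all $c_i$ are nonnegative.

While coefficients of both signs occur, choose a largest coefficient $c_i$ and a smallest coefficient $c_j$, and put $v=\min(w_i,w_j)$. Regroup to form a tower of weight $v$ from one translate of $Y_i$ and one of $Y_j$. Keep a translate of $Y_i$ with weight $w_i-v$ and a translate of $Y_j$ with weight $w_j-v$, omitting any whose weight is zero. Keep translates of the other towers with their old weights.

At least one of the two chosen towers is omitted, and the new coefficient $c_i+c_j$ lies strictly between $c_j$ and $c_i$. So either the difference between the largest and smallest coefficient decreases, or it stays the same and fewer towers attain an extreme value. The process therefore terminates. At the end, either all coefficients are nonnegative or all are nonpositive. In the second case they are all zero, because $\sum_i c_iw_i\ge0$.

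*Construction of $X$.* Start with $p=1$, $R=\mathbb N$ and the tower $\{0\}$ of weight $u$. List all triples $(V,V',g)$ with $V,V'$ $K$-r.e. and $g\in G$. At step $n$, treat the $n$-th triple as follows. Measure $V$ and $V'$. Cut out the weight $g$ from $V$, if that operation applies. Compare $V$ and $V'$, with the lighter set first. Call the resulting configuration $C_n$. Then choose one copy of each tower of $C_n$, beyond all copies chosen earlier. Let $X$ be the union of all chosen copies.

For each $n$, the copies chosen from step $n$ on form a cofinite subset $X_n$ of $X$, and $X_n$ is a union of copies of towers of $C_n$. Every cell of $C_n$ has infinite intersection with $X$. Indeed, it has positive weight and so contains a cell of every later configuration.

For a part $[X\cap V]$ with $V$ $K$-r.e., let $\nu([X\cap V])$ be the weight of $V$ in any $C_n$ which measures it. If $X\cap V$ and $X\cap V'$ differ finitely, then $V$ and $V'$ contain the same cells in a configuration measuring both. Thus $\nu$ is well defined and ignores finite differences. Likewise, sets representing disjoint parts share no cell, so $\nu$ is additive. Assertion (a) follows from the preceding paragraph. Assertion (b) follows from the cutting operation, because $[X\cap Z]$ is a part for recursive $Z$.

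For (c), suppose that $\nu([X\cap V])\le\nu([X\cap V'])$, and take a configuration $C_n$, with modulus $p$, in which $V,V'$ have been compared. Within each tower, choose an injection from the points whose cells lie in $V$ to the points whose cells lie in $V'$. Let $\pi$ be the union of these finite injections, and put
$$\varphi(pt+y)=pt+\pi(y)\qquad(t\in\mathbb N,\ y\in\operatorname{dom}\pi).$$
This function and its inverse are partial recursive. Since $X_n$ is a union of whole copies, $\varphi$ is an exact coding of $X_n\cap V$ into $X_n\cap V'$.

If the two weights are equal, then all $c_i$ vanish and the coding is onto $X_n\cap V'$. Otherwise it misses a whole cell contained in $V'$, and hence infinitely many elements of $X\cap V'$. Lemma 11 now gives (c). □

For example, $G=\mathbb Q$ gives an EX-learnable class in which every infinite part can be split again, and yet any two parts are comparable under very strong reducibility. The degrees of its halves under $\leqslant_{vs}^*$ are densely ordered.

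**Theorem 13.** *Let $\preceq$ be a binary relation on a countable Boolean algebra $\mathfrak B$ with $0\ne1$. For each of the three reducibilities, the following are equivalent.*

*(a) There are a vacillatorily learnable class $\mathcal L$, linear for $\leqslant_r$, and an embedding $h$ of $\mathfrak B$ into the algebra of parts of $\mathcal L$ modulo finite differences, such that $a\preceq b\iff h(a)\leqslant_r^*h(b)$.*

*(b) Statement (a) holds with a class of singletons.*

*(c) There is an additive map $w$ from $\mathfrak B$ to an ordered group, positive on all nonzero elements, such that $a\preceq b\iff w(a)\le w(b)$.*

**Proof.** Clearly (b) implies (a). Given (a), Theorem 8 yields (c) with $w=\mu^*\circ h$.

Given (c), apply Theorem 12 to the countable group generated by the range of $w$, with $u=w(1)$. Write $\mathfrak B$ as an increasing union of finite subalgebras, starting with $\{0,1\}$, and put $h(1)=[X]$. We extend $h$ along this chain, keeping $\nu\circ h=w$. When a minimal nonzero element $a$ of one subalgebra is partitioned into minimal elements $a_1,\ldots,a_k$ of the next, use Theorem 12(b) to partition $h(a)$ into parts of weights $w(a_1),\ldots,w(a_k)$. By Theorem 12(a), $h$ is an embedding modulo finite differences. By Theorem 12(c), it preserves and reflects the relation. □

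For a finite algebra, condition (c) says that the relation is given by positive integer weights. This is because a finite system of homogeneous linear equations and strict inequalities with integer coefficients is solvable in $\mathbb Z$ if it is solvable in some ordered group. Kraft, Pratt and Seidenberg [12] found an order on the subsets of a five-element set which extends inclusion and is invariant under adding a disjoint set to both sides, but is not given by weights. By Theorem 13, no vacillatorily learnable linear class contains this pattern.

## 4 Classes with Finitely Many Atoms

The parts used in Theorem 13 may themselves be splittable. We now consider classes which, like the example in [13], have only finitely many parts up to finite differences. Theorem 15 shows that their orders are lexicographic. Theorems 16 and 17 determine which of these orders occur in linear EX-learnable classes.

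An infinite class of this kind is a disjoint union of atoms $\mathcal P_1,\ldots,\mathcal P_m$. Each part differs finitely from exactly one of the classes $\mathcal P_S=\bigcup_{i\in S}\mathcal P_i$, where $S\subseteq\{1,\ldots,m\}$.

**Definition 14.** A *ranking* is a surjection $\rho:\{1,\ldots,m\}\to\{1,\ldots,k\}$. Rank $1$ is the top rank. We write $S\preceq_\rho T$ if the vector
$$\bigl(|S\cap\rho^{-1}(1)|,\ldots,|S\cap\rho^{-1}(k)|\bigr)$$
is lexicographically at most the corresponding vector for $T$. A disjoint union of atoms $\mathcal P_1,\ldots,\mathcal P_m$ *realizes* $\rho$ for $\leqslant_r$ if it is linear for $\leqslant_r$ and, for all $S,T$,
$$\mathcal P_S\leqslant_r^*\mathcal P_T\iff S\preceq_\rho T.\tag{2}$$

**Theorem 15.** *Let $\mathcal L$ be a vacillatorily learnable disjoint union of atoms $\mathcal P_1,\ldots,\mathcal P_m$, with only comparable splittings for $\leqslant_r$. There is a ranking $\rho$ such that (2) holds whenever $\mathcal P_S,\mathcal P_T$ form a splitting. If $\mathcal L$ is linear for $\leqslant_r$, then it realizes $\rho$.*

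**Proof.** Take $\mu$ from Theorem 8 and put $w_i=\mu^*(\mathcal P_i)>0$. Let $\rho(i)=l$ if $w_i$ is the $l$-th largest of the distinct values.

Suppose that $\mathcal P_S-\mathcal F\leqslant_r\mathcal P_T\cup\mathcal F$ with $\mathcal F$ finite. Apply Theorem 8(a) to the partition of the target into the $\mathcal P_j$, for $j\in T$, and a finite remainder. The part of the source assigned to the remainder is finite. Each atom $\mathcal P_i$ with $i\in S$ is almost contained in the part assigned to exactly one $\mathcal P_j$. Writing $\pi(i)=j$, we obtain a map $\pi:S\to T$ with
$$\sum_{i:\,\pi(i)=j}w_i\le w_j\qquad(j\in T).\tag{3}$$

We claim that if $S$ and $T$ have equally many elements in each of the ranks $1,\ldots,l-1$, then $\pi$ maps the elements of $S$ of rank $l$ injectively to elements of $T$ of rank $l$. By induction on $l$, each element of $T$ in the first $l-1$ ranks receives an element of its own weight. By (3), it receives nothing else. Elements in the ranks after $l$ are too light to receive an element of rank $l$, and an element of rank $l$ cannot receive two. This proves the claim, and so $S\preceq_\rho T$.

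Conversely, let $S\preceq_\rho T$, where $\mathcal P_S,\mathcal P_T$ form a splitting or $\mathcal L$ is linear. If $S\prec_\rho T$, the direction just proved excludes $\mathcal P_T\leqslant_r\mathcal P_S$, so comparability gives $\mathcal P_S\leqslant_r\mathcal P_T$. If the two vectors are equal, then $\mu^*(\mathcal P_S)=\mu^*(\mathcal P_T)$ and Theorem 8(b) applies. □

To realize a ranking, one atom must absorb several lower atoms at once. The difficulty is to do this without letting a classifier tell their images apart.

**Theorem 16.** *Every ranking is realized, for both weak and strong reducibility, by a class of singletons.*

**Proof.** Let $\rho$ have $m$ arguments and $k$ ranks. We first construct infinite sets $Z_1,\ldots,Z_k$ such that no $[Z_i]$ has a splitting and, for $i<k$, there is a coding of $\{1,\ldots,m\}\times Z_{i+1}$ into $Z_i$.

We define $K$-r.e. sets $D_1,\ldots,D_{k+1}$. Each element is enumerated into one numbered *column*. Its *height* is the number of its column plus the number of elements enumerated into that column before it. Only finitely many elements have height below any given bound. The set $D_1$ is $\mathbb N$, enumerated into column $0$.

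The set $D_{i+1}$ consists of codes of $m$-tuples from $D_i$, chosen by a rule like that in Post's construction of a simple set [15]. Let $V_e$ be the $e$-th $K$-r.e. set. For each $q=\langle e,n\rangle$, a process waits for $m$ distinct elements of $V_e\cap D_i$ which have height at least $2m(q+1)$ and have not yet been put into a tuple. It then enumerates their tuple into column $e$ of $D_{i+1}$ and stops. The processes are dovetailed with oracle $K$ and act one at a time. Thus the tuples in $D_{i+1}$ are pairwise disjoint.

For $i\le k$, call an element of $D_i$ *free* if it is never put into a tuple. Fewer than $h/(2m)$ processes can use elements of height below $h$, so they use fewer than $h/2$ of them. An infinite column $e$ has $h-e$ such elements when $h>e$. Hence every infinite column contains infinitely many free elements.

Let $i<k$. For a $K$-r.e. set $V$, let $V^+$ be the $K$-r.e. set of tuples in $D_{i+1}$ all of whose entries lie in $V$. If $V_e$ contains infinitely many free elements of $D_i$, then every process $\langle e,n\rangle$ acts. Column $e$ of $D_{i+1}$ is then an infinite subset of $V_e^+$. Consequently $V_e^+$ contains infinitely many free elements of $D_{i+1}$.

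Choose a $K$-cohesive set $Q_1$ of free elements of $D_1$. Given $Q_i$, let $\mathscr U_i$ be the family of $K$-r.e. sets which almost contain $Q_i$. This family is countable and closed under finite intersections. If $i<k$, then each $V^+$ with $V\in\mathscr U_i$ contains infinitely many free elements, and $(V\cap V')^+=V^+\cap V'^+$. A diagonal choice therefore gives an infinite set of free elements of $D_{i+1}$ which is almost contained in all these sets $V^+$. Let $Q_{i+1}$ be a $K$-cohesive subset of it. Then
$$V\in\mathscr U_i\ \Longrightarrow\ V^+\in\mathscr U_{i+1}.\tag{4}$$

Put $Z_k=Q_k$. For $i<k$, let $Z_i$ consist of $Q_i$ and all entries of tuples in $Z_{i+1}$. By (4) and downward induction, $Z_i$ is almost contained in every member of $\mathscr U_i$. If two disjoint $K$-r.e. sets cover $Z_i$, then one of them has infinite intersection with $Q_i$. By cohesiveness it belongs to $\mathscr U_i$, and so it almost contains $Z_i$. Thus $[Z_i]$ has no splitting.

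The map sending $\langle j,t\rangle$ to the $j$-th entry of $t$ is the required coding. To invert it at $y$, enumerate $D_{i+1}$ with oracle $K$ until the unique tuple containing $y$ appears.

Now let $\mathcal P_j=[\{j\}\times Z_{\rho(j)}]$. These classes are atoms of their union. We check the hypotheses of Lemma 11 for $\preceq_\rho$. It suffices to consider the parts $\mathcal P_S$ and $\mathcal P_T$, since the hypotheses are unaffected by finite changes.

If $S$ and $T$ have the same vector, a rank-preserving bijection of first coordinates gives (i). Otherwise let $S\prec_\rho T$, with the first difference at rank $i$. Match the atoms of $\mathcal P_S$ in ranks $1,\ldots,i$ with distinct atoms of $\mathcal P_T$ of the same ranks. Some atom $\mathcal P_j$ of $\mathcal P_T$ of rank $i$ remains unused. If $i=k$, this already gives (ii).

If $i<k$, at most $m-1$ atoms of $\mathcal P_S$ remain to be placed. By composing the codings above, each of them can be coded into $Z_{i+1}$. Place them in distinct copies of $Z_{i+1}$, and code these copies into $\{j\}\times Z_i$. One of the $m$ copies remains unused, so infinitely many targets are missed. The pieces combine into one coding: the forward map distinguishes them by the first coordinate, and the inverse distinguishes them by the first coordinate and the decoded copy number. This proves (ii), and Lemma 11 completes the proof. □

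The inverses of these codings use the oracle $K$. Very strong reducibility does not permit this, and the next theorem shows that no other choice of languages avoids the problem.

**Theorem 17.** *A ranking is realized for $\leqslant_{vs}$ by an EX-learnable class if and only if at most one of its arguments lies outside the top rank.*

**Proof.** Suppose that the condition holds. Take a $K$-cohesive set $Z_1$, and a subset $Z_2$ such that both $Z_2$ and $Z_1-Z_2$ are infinite. The classes $\mathcal P_j=[\{j\}\times Z_{\rho(j)}]$ are atoms of their union. If $S\preceq_\rho T$, there is an injection $\pi:S\to T$ with $\rho(\pi(j))\le\rho(j)$ for all $j\in S$. The map $\langle j,z\rangle\mapsto\langle\pi(j),z\rangle$ is an exact coding. It is onto when the two vectors are equal, and it misses infinitely many targets otherwise. So Lemma 11 applies.

Conversely, suppose that $M$ EX-learns a class which realizes $\rho$ for $\leqslant_{vs}$, and that two different atoms $\mathcal P,\mathcal P'$ lie outside the top rank. Let $\mathcal Q$ be an atom of top rank. By (2) and linearity,
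$$\mathcal P\cup\mathcal P'\leqslant_{vs}\mathcal Q.$$
We may assume that $\mu^*(\mathcal P)\le\mu^*(\mathcal P')$. Theorem 8(b) then gives $\mathcal P-\mathcal F\leqslant_{vs}\mathcal P'$ for some finite $\mathcal F$. Let $\gamma$ and $\gamma'$ be the maps on languages induced by these two reductions. For $L\in\mathcal P-\mathcal F$, put
$$L^0=\gamma(L),\qquad L^1=\gamma(\gamma'(L)).$$
The sets $\{L^0,L^1\}$ are pairwise disjoint two-element subclasses of $\mathcal Q$.

A very strong reduction translates indices recursively in both directions. The forward translation applies its operator to $T_e$, and the backward translation is given by the definition. Hence there are recursive functions $g_0,g_1$, independent of $L$, such that $g_a$ turns every index of $L^a$ into an index of $L^{1-a}$.

We now use $\lambda_M$ from Lemma 5. For every member $H$ of the class, $M(\lambda_M(H))$ is an index of $H$. In particular, $\lambda_M$ is one-one on the class. Choose $a$ such that $\lambda_M(L^{1-a})<\lambda_M(L^a)$ for infinitely many $L$. Define by recursion
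$$c(\ell)=
\begin{cases}
1-c(\ell')&\text{if }\lambda_M(W_{g_a(M(\ell))})=\ell'\text{ for some }\ell'<\ell,\\
0&\text{otherwise.}
\end{cases}$$
By Lemma 5, $c$ is total and $K$-recursive, and $c(\lambda_M(H))$ can be computed in the limit from any text for a member $H$. This value differs on $L^0$ and $L^1$ for infinitely many $L$. We have therefore split $\mathcal Q$, contradicting that it is an atom. □

## 5 Conclusion

In a vacillatorily learnable class with only comparable splittings, the relative difficulty of the two halves is determined, up to finite differences, by an additive size. This explains why such a class cannot have equivalent halves in every splitting, and a single anomaly removes the obstruction. For vacillatorily learnable linear classes, representability by such a size is the only restriction on the countable patterns that can be embedded. For linear EX-learnable classes made of finitely many atoms, we have determined all possible orders up to finite differences, and the answer separates strong from very strong reducibility.

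When there are infinitely many parts up to finite differences, Theorem 13 describes the possible structures only up to embedding. The classes of Theorem 12 have the further property that every weight below that of a part is attained inside that part, whereas those of Theorem 16 generally lack it. A description of all the possible structures up to isomorphism remains open.
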